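# A Square-Root Law for Basis Path Sets in Modular Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the edges of a network carry numbers, $m-H$ basis paths determine every path value, and a comparable number of random paths determine most values. We study the same question when the edges carry invertible layers. A designed set of $m-H$ paths still determines the map computed by every path, but random paths behave very differently. For every architecture whose number $|P|$ of paths is superpolynomial in its size, $|P|^{1/2+o(1)}$ uniformly random paths are necessary and sufficient to determine most of the others. For $L\ge3$ stages with $k$ modules each, where $k\to\infty$ and $L=k^{o(1)}$, we find the exact threshold $k^{L/2}\sqrt{(L-2)^{L-2}/(L-1)^{L-1}}$. Just below it a vanishing fraction of the paths is determined, and just above it all of them are.

## 1 Introduction

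The G-SGD algorithm [1] trains a ReLU network with $m$ edges and $H$ hidden nodes through the values of $m-H$ basis paths. Zhu, Meng, Chen and Ma [2] gave a graph-theoretic account of why these paths represent all others, starting from the relation $p_4=p_1+p_2-p_3$ between four paths through one node. To handle skip connections they pass to a graph with one node per layer. There they let a maximal linearly independent set of paths stand for all substructures of the network [2, Property 2]. This approach is continued in [3].

An edge of the layer graph carries a whole map, and maps do not commute. Which substructures then determine the functions computed by the others? How many are needed if they are sampled instead of designed? These questions also arise in compositional generalization, where one trains on some of the $k^L$ compositions of $L$ modules and tests on the rest. Ramesh et al. [4] observed that transformers generalize from few compositions of bijections when intermediate outputs are shown, and can fail when they are hidden. With intermediate outputs, $O(k\log kL)$ random compositions suffice [5]. Guarantees are also known for modules that combine additively [6,7], and a tight exponent is known for pattern matching on two-hop tasks [8]. We treat sequential composition at any depth, without intermediate outputs.

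The closest mathematical work concerns random groups. The exponent $1/2$ is familiar from the density theorem of Gromov and Ollivier [9,10], which is refined in [11] and extended to Markov sources in [12]. For triangular groups, [13] shows that collapse has a sharp threshold, without locating it. These collapse results concern quotients of a free group. Our question concerns the generated subgroup, for arbitrary graphs and distributions, and asks for the exact constant. Constants of Catalan and Fuss–Catalan type occur in other closure processes [14,15], and we borrow the intermediate-size argument of Aizenman and Lebowitz [16].

This paper has three results. 1) The four-path relation of [2] is a complete inference rule for invertible modules, whereas linear independence is insufficient (Theorem 1). This step adapts classical ideas of Hall, Stallings and Angluin [17,18,19]. 2) Every architecture obeys a square-root law, and the lower bound extends to every sampling distribution (Theorem 2). With $L$ skippable blocks, $L+1$ designed paths do the work of $2^{L/2+o(L)}$ random ones. 3) Wide networks have a discontinuous transition at an explicit point (Theorem 3). The lower bounds also apply to any learner that queries a random network on a large state space (Lemma 2).

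## 2 Basic Knowledge

### 2.1 Layer graph and modules

**Definition 1** (layer graph) A layer graph $G$ is a finite directed acyclic graph, possibly with parallel edges, with one input node $s$ and one output node $z$. Every node and edge lies on a path from $s$ to $z$. We write $P$ for the set of these paths, $L$ for their maximum length, $m$ for the number of edges and $H$ for the number of nodes other than $s,z$.

The graph $G^S$ of [2] is an example. Another is the *chain* $G_{k,L}$, with nodes $0,\dots,L$ and $k$ parallel edges between consecutive nodes, for which $P=[k]^L$. Up to subdivision of edges, a network of $L$ skippable blocks is $G_{2,L}$.

We regard a path as a word in the free group $F$ generated by the edges of $G$. In particular, edges at different positions of a chain are different generators.

**Definition 2** (determined path) A module assignment on a set $\Omega$ gives each edge $e$ a bijection $f_e$ of $\Omega$. The composition $f_p$ along $p$ is the function computed when the input is routed through $p$. A nonempty set $S\subseteq P$ determines $p$ if any two assignments $f,f'$ on the same set that satisfy $f_q=f'_q$ for all $q\in S$ also satisfy $f_p=f'_p$.

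### 2.2 Swap closure

**Definition 3** (closure) Let $\alpha,\alpha'$ be paths from $s$ to a node $v$, and let $\beta,\beta'$ be paths from $v$ to $z$. A swap derives $\alpha\beta$ from $\alpha\beta'$, $\alpha'\beta'$ and $\alpha'\beta$. The closure $\operatorname{cl}(S)$ is the smallest superset of $S$ closed under swaps.

For example, take $S=\{0000,0100,1001,1011,1110\}$ in $G_{2,4}$. The differences of these five vectors generate $\mathbb Z^4$, so $S$ is a basis path set in the sense of [2]. At no node does a word of $S$ share its prefix with a second word and its suffix with a third. Hence $\operatorname{cl}(S)=S$, and by Theorem 1 below this basis determines no other path.

### 2.3 Folded graph

**Definition 4** (fold) A graph over $G$ is a directed graph whose vertices and edges are labelled by nodes and edges of $G$, consistently with heads and tails. A fold identifies two equally labelled edges that have a common head or a common tail, together with their other endpoints. The graph is folded if no fold is possible.

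**Algorithm FOLD** [18]
**Input:** A nonempty family $S$ of paths
**Output:** A folded graph $\Gamma(S)$

Take one copy of each path. Identify all first vertices, and identify all last vertices.
**While** a fold is possible, perform it.

The result has at most $|S|$ vertices over each node. It has one vertex over $s$ and one over $z$, which keep these names. A path $p\in P$ is *readable* if it labels a directed path of $\Gamma(S)$. A walk may cross an edge labelled $e$ backwards, and it then reads $e^{-1}$. The following facts are standard [18].

**Property 1** (i) A label-preserving map into a folded graph factors through every fold. Thus the result of folding does not depend on the order of the folds. (ii) In a folded graph, a walk is determined by its start and its label, and freely reducing the label gives a walk with the same endpoints. (iii) A fold does not increase the cycle rank $|E|-|V|+1$ of a connected graph.

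## 3 Basis Path Representation of Network Maps

This section reduces the question about modules to one about graphs.

**Theorem 1** For a nonempty $S\subseteq P$ and $p\in P$, the following are equivalent:

(a) $p\in\operatorname{cl}(S)$;

(b) $p$ lies in the subgroup of $F$ generated by $S$;

(c) $S$ determines $p$;

(d) $p$ is readable in $\Gamma(S)$.

If they fail, then (c) already fails for orthogonal linear layers of width $|S|+1$.

**Proof:** The identity $\alpha\beta=(\alpha\beta')(\alpha'\beta')^{-1}(\alpha'\beta)$ shows that (a) implies (b). An assignment extends to an action of $F$, so (b) implies (c).

Suppose that (d) fails. Read $p$ from $s$ as far as possible, and append its remainder on new vertices. The graph stays folded and has at most $|S|+1$ vertices over each node. Give the vertices over each node distinct numbers in $[|S|+1]$, with $s$ and $z$ numbered $1$. The edges labelled $e$ now define a partial injection, which we extend to a permutation matrix $f_e$, as in [17]. Then $f_q$ fixes the first coordinate vector for every $q\in S$, and $f_p$ does not.

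Let $J=\operatorname{diag}(-1,1,\dots,1)$. Obtain $f'$ by applying $J$ before each edge leaving $s$ and after each edge entering $z$. Then $f'_q=Jf_qJ$, which equals $f_q$ exactly when $f_q$ fixes the first coordinate vector. So (c) fails.

It remains to show that (d) implies (a). For a path $\alpha$ starting at $s$, put $D(\alpha)=\{\beta:\alpha\beta\in\operatorname{cl}(S)\}$, allowing paths of length zero. By the swap rule, two such sets are equal or disjoint. Take the nonempty ones as vertices, with one edge labelled $e$ from $D(\alpha)$ to $D(\alpha e)$ whenever the latter is nonempty.

This graph is folded. Indeed, $D(\alpha)$ determines $D(\alpha e)$, and $D(\alpha e)=D(\alpha'e)\ne\emptyset$ forces $D(\alpha)$ to meet $D(\alpha')$. By Property 1, $\Gamma(S)$ maps into it. A readable $p$ therefore has $D(p)\neq\emptyset$, which is (a). ∎

The direct-path construction of [1,2] survives the passage from numbers to maps.

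**Lemma 1** The smallest set that determines all of $P$ has $m-H$ paths. It can be chosen so that every path is a product of at most $2L-1$ of its members and their inverses.

**Proof:** At each hidden node choose one incoming edge and one outgoing edge, and call the latter *direct*. Following the chosen edges gives paths $\alpha_v$ from $s$ to $v$ and $\beta_v$ from $v$ to $z$, with $\alpha_s,\beta_z$ empty. For $e=(u,v)$ put $b_e=\alpha_ue\beta_v$, and let $B=\{b_e:e\text{ is not direct}\}$.

The last non-direct edge of such a $b_e$ is $e$. So $B$ has $m-H$ members, and their incidence vectors are linearly independent by triangularity. For hidden $v$, the path $\alpha_v\beta_v$ equals $b_e$ for its last non-direct edge $e$, so it belongs to $B$. Hence $b_e\in B$ for direct $e$ too. A path $e_1\cdots e_r$ with hidden nodes $v_1,\dots,v_{r-1}$ equals
$$b_{e_1}(\alpha_{v_1}\beta_{v_1})^{-1}b_{e_2}\cdots(\alpha_{v_{r-1}}\beta_{v_{r-1}})^{-1}b_{e_r}.$$
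Conversely, swaps preserve the linear span of incidence vectors, so $\operatorname{cl}(S)=P$ requires $|S|\ge m-H$. ∎

The counterexample in Theorem 1 depends on $S$. The next lemma shows that the closure also limits prediction for a random network chosen independently of $S$. Its proof uses lazy sampling, as in generic-group lower bounds [20].

**Lemma 2** Let the $f_e$ be independent uniform permutations of a set of size $n$, and let $p\notin\operatorname{cl}(S)$. Suppose that an algorithm makes $Q<n$ adaptive queries to the maps $f_q^{\pm1}$, $q\in S$, and outputs $(x,y)$. Then
$$\Pr[f_p(x)=y]\le \frac{L(Q+1)^2}{n-Q}.$$

**Proof:** Sample the values of the permutations only when they are needed, and record them as edges between pairs (node, value). After the queries, add the vertices $(s,x)$ and $(z,y)$, and evaluate $p$ at $x$. At most $L(Q+1)$ values are sampled. Each is uniform among at least $n-Q$ choices, of which at most $Q+1$ are already recorded at that node. Except with the stated probability, every sampled edge therefore leads to a new vertex.

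In that case the record of the queries maps into $\Gamma(S)$. To see this inductively, note that the old edges met by a query $q$ map to the corresponding edges of $q$ in $\Gamma(S)$, by Property 1(ii). The new edges and vertices can be mapped along the rest of $q$.

Since $p$ is not readable, its evaluation must leave the record. It then visits only new vertices, so it does not end at $(z,y)$. ∎

If $p\in\operatorname{cl}(S)$, then Theorem 1(b) computes $f_p(x)$ exactly, with a number of queries independent of $n$.

## 4 Square-Root Law for Every Architecture

Let $p_1,\dots,p_N$ be training paths, $S$ their set, and $p_0$ a test path. A derivation of $p_0$ may be very long and may reuse paths. We first show that it forces a small subfamily in which almost every edge is shared.

For $T\subseteq\{0,\dots,N\}$, write $\Gamma(T)$ for the folded graph of $(p_i)_{i\in T}$.

**Definition 5** (covered index, linked set) The edges of the original copies are called letters. The multiplicity of an edge of $\Gamma(T)$ is the number of letters mapped to it. An index $i\in T$ is covered if all its letters lie on edges of multiplicity at least two. The set $T$ is linked if, for every split into two nonempty parts, some path of one part has the same first edge or the same last edge as a path of the other.

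**Lemma 3** Suppose that $p_0\in\operatorname{cl}(S)$, and let $R\ge2$ be an integer. Then there is a linked set $T$ of one of two types:

(I) $0\in T$, $2\le|T|\le R$, and every index is covered;

(II) $R<|T|\le2R$, and all but at most two indices are covered.

**Proof:** Let $Y(T)$ consist of $s$, $z$ and the copies indexed by $T$, attached as in FOLD, except that the last vertex $z_0$ of copy $0$ is left unattached. Let $\Gamma^\circ(T)$ be its folded graph. The *cost* of a pair of vertices of $Y(\{0,\dots,N\})$ is the least $|T|$ for which they belong to $Y(T)$ and are identified in $\Gamma^\circ(T)$. By Theorem 1, $(z_0,z)$ has finite cost. Each vertex other than $s,z$ is *owned* by one index.

Let $T$ attain the cost of a pair $v\ne w$. We make two claims.

*The set $T$ is linked.* Otherwise it splits into $T_1,T_2$ with no common first or last edge. Joining $\Gamma^\circ(T_1)$ and $\Gamma^\circ(T_2)$ at $s$ and $z$ then gives a folded graph, which is $\Gamma^\circ(T)$. The only owned vertex over $s$ or $z$ is $z_0$, so vertices owned by different parts are not identified. Thus one part already identifies $v$ and $w$, contrary to minimality.

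*Every $i\in T$ that owns neither $v$ nor $w$ is covered.* Suppose that a letter of $i$ is alone on its edge in $\Gamma^\circ(T)$. It takes part in no fold, so $v$ and $w$ are still identified if we delete it beforehand. What remains of copy $i$ is two paths, each attached at one end at most. Fold $Y(T\setminus\{i\})$ first, and then fold each attached path into the result as far as it can be read. The outcome is folded and contains $\Gamma^\circ(T\setminus\{i\})$ as a subgraph. So $T\setminus\{i\}$ identifies $v$ and $w$, contrary to minimality. Finally, $\Gamma(T)$ is a quotient of $\Gamma^\circ(T)$, so its multiplicities are no smaller.

If $(z_0,z)$ has cost at most $R$, take $T$ attaining it. The path $p_0$ must be readable in $\Gamma(T\setminus\{0\})$, since otherwise $z_0$ remains a new vertex. Hence $0$ is covered too, and $T$ has type (I).

Otherwise, fold $Y(\{0,\dots,N\})$ until some identified pair $(v,w)$ first has cost above $R$. The last fold involves two letters with one pair of endpoints already identified, at cost at most $R$. Their other endpoints $v',w'$ therefore have cost at most $R+2\le2R$. With suitable naming, $(v,v')$ and $(w',w)$ were identified earlier and have cost at most $R$. Cost satisfies the triangle inequality. So the first of $(v',w')$, $(v,w')$, $(v,w)$ with cost above $R$ has cost at most $2R$. A set attaining it has type (II). ∎

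Now let $p_0,\dots,p_N$ be independent with a common distribution $\nu$ on $P$, and put $\sigma=(\sum_p\nu(p)^2)^{1/2}$.

**Lemma 4** For fixed sets $I\subseteq T$ with $|T|=t\ge2$,
$$\Pr[\text{all indices of }T\setminus I\text{ are covered in }\Gamma(T)]\le(2^tL)^{3t}\sigma^{t-|I|}.$$

**Proof:** The cycle rank of $\Gamma(T)$ is at most $t-1$. Suppress the vertices with one incoming and one outgoing edge, and call the resulting edges *arcs*. If there are $a$ arcs and $b$ remaining vertices other than $s,z$, then $a\le b+t$ and $3b\le2a$. Hence $a\le3t$.

Number the arcs in topological order. Record their lengths and, for each $i$, the set of arcs used by $p_i$. There are at most $L^{3t}2^{3t^2}$ records.

Given a record, the paths are determined by the labels $x_1,\dots,x_a$ of the arcs. The probability of the record is at most $\sum_x\prod_{i\in T}g_i(x)$, where $g_i$ is the $\nu$-probability of the concatenation assigned to $i$. The lengths are fixed, so as a function of its own variables $g_i$ satisfies $\|g_i\|_2\le\sigma$ and $\|g_i\|_1\le1$.

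On the event in question, an arc used by a single index belongs to an index of $I$. Sum out these variables. The factors indexed by $I$ then have $\ell^2$ norm at most $1$, and every remaining variable occurs in at least two factors.

For $r\ge2$ nonnegative functions of one variable we have $\sum h_1\cdots h_r\le\prod\|h_j\|_2$. Applying this to one variable at a time, as in Finner's inequality [21], bounds the sum by the product of the $\ell^2$ norms. This product is at most $\sigma^{t-|I|}$. ∎

**Theorem 2** Let $G$ be any layer graph, $\nu$ any distribution on $P$, and $N\ge1$.

(a) We have
$$\Pr[p_0\notin\operatorname{cl}(S)]\le\frac{2m\sqrt{|P|}}{N+1}.$$

(b) Let $R\ge2$ be an integer with $R^2\ge\log_2(1/\sigma)$. If $N+1\le\sigma^{-1}L^{-3}2^{-8R}$, then
$$\Pr[p_0\in\operatorname{cl}(S)]\le3\cdot4^{-R}.$$

**Proof:** (a) We may assume $|P|\ge2$. Write each path as $\alpha e\beta$, where $e=(u,v)$ is its first edge such that more than $\sqrt{|P|}$ paths lead from $s$ to $v$. At most $\sqrt{|P|}$ paths lead from $s$ to $u$, and at most $\sqrt{|P|}$ lead from $v$ to $z$. Represent the path by an edge between $(\alpha,e)$ and $(e,\beta)$ in an auxiliary bipartite graph. This graph has at most $2m\sqrt{|P|}$ vertices.

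Consider the multigraph formed by $p_0,\dots,p_N$. If the edge of $p_0$ lies on a cycle, then $p_0$ is an alternating product of other sampled paths and their inverses, so $p_0\in\operatorname{cl}(S)$. The edges on no cycle form a forest, so there are at most $2m\sqrt{|P|}$ of them. Symmetry among the $N+1$ indices proves (a).

(b) Put $\theta=(N+1)\sigma L^32^{6R}\le4^{-R}$, so that $\theta^R\le\sigma^2$. There are at most $(N+1)^t$ ways to choose a set $T$ of size $t$ together with two exceptional indices. Lemmas 3 and 4 give
$$\Pr[p_0\in\operatorname{cl}(S)]\le\sum_{t=2}^R\theta^t+\sigma^{-2}\sum_{t=R+1}^{2R}\theta^t\le2\theta^2+2\theta\le3\theta.\qquad∎$$

For uniform $\nu$ we have $1/\sigma=\sqrt{|P|}$. Since $L\le m$, the number of random paths needed is $|P|^{1/2+o(1)}$ along every sequence of architectures with $\log m=o(\log|P|)$. For $G_{2,L}$ it lies between $2^{L/2-O(\sqrt L)}$ and $O(L2^{L/2})$. For general $\nu$, the quantity $1/\sigma$ is the sample size at which training paths begin to repeat.

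By comparison, the symmetry argument in (a) shows that $p_0$ lies outside the linear span of $S$ with probability at most $(m-H)/(N+1)$. This is the corresponding bound for positive scalar weights.

## 5 Sharp Threshold in Wide Networks

In this section $G=G_{k,L}$ with $L\ge3$, and paths are sampled uniformly. Put
$$\ell=L-2,\qquad\gamma=\frac{(\ell+1)^{\ell+1}}{\ell^\ell}\le3L,\qquad N_*=\frac{k^{L/2}}{\sqrt\gamma}.$$
Asymptotic statements refer to $k\to\infty$ with $L=k^{o(1)}$, which includes fixed $L$. The constant $\gamma$ comes from the following known count.

**Property 2** [22] The number of non-crossing pairings of the word $(1\,2\cdots\ell\,\ell\cdots2\,1)^r$ that join equal symbols is
$$\mathrm{FC}_r=\frac1{\ell r+1}\binom{(\ell+1)r}{r}.$$

The quantity $\binom{(\ell+1)r}{r}\gamma^{-r}$ is the largest of the $(\ell+1)r+1$ probabilities of a binomial distribution. Hence
$$\gamma^r/(Lr)^2\le\mathrm{FC}_r\le\gamma^r.\tag{1}$$

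**Definition 6** (gluing pattern) The gluing pattern of a set $T$ of size $t$ is the partition of its $tL$ letters according to the edges of $\Gamma(T)$. We write $y$ for the number of singleton classes and $x$ for the sum of $\max(\text{size}-2,0)$ over all classes.

A pattern has $(tL-x+y)/2$ classes, and letters in one class must be equal. A given pattern therefore occurs with probability at most
$$k^{-(tL+x-y)/2}.\tag{2}$$

**Lemma 5** There is an absolute constant $C$ such that, for fixed $T$ of size $t\ge2$ and fixed $x,y$, at most
$$t!\,\gamma^{t/2}(tL)^{C(x+y+1)}$$
gluing patterns occur with $T$ linked.

**Proof:** Put $h=x+y+1$. At most $3x+y$ letters lie in classes of size other than two. We encode the pattern by an ordering of $T$, by $O(h)$ pointers to letters or their ends, and by some non-crossing pairings. The pointers have $(tL)^{O(h)}$ possible values in total.

*Step 1: strands.* Fold the first letters at $s$ and the last letters at $z$, and then delete $s$ and $z$. In the resulting graph $\Sigma$, each index contributes a path of $\ell$ edges. These paths join *end vertices*, which correspond to the classes of first and last letters. Since $T$ is linked, $\Sigma$ is connected.

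If there are $c$ end vertices, summing their degrees gives $2t\le2c+x$. So the cycle rank $t-c+1$ of $\Sigma$ is at most $h$. All further folds take place inside $\Sigma$. Hence $\Gamma'=\Gamma(T)-\{s,z\}$ also has cycle rank at most $h$.

Cut $\Sigma$ at all end vertices of degree other than two. If there are none, then $\Sigma$ is a cycle, and we cut it at one end vertex. This gives at most $2h$ *strands*, each a sequence of indices traversed alternately forwards and backwards. Record the order of the indices when the strands are written consecutively. With $O(h)$ pointers, record where the strands begin, their initial directions, and which strand ends coincide. This determines the pattern on the first and last letters.

*Step 2: closed walks.* Remove from $\Gamma'$ all edges of multiplicity other than two. Remove at most $h$ further edges so that a forest remains. At most $5h$ letters lie on removed edges. Record these letters and their partition.

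Deleting these letters breaks the strands into at most $7h$ nonempty segments. The segments map to walks in the forest, and together they traverse each of its edges exactly twice. Consequently an even number of segment ends lies over each vertex. Pair up the ends over each vertex and record this pairing. The segments now join into closed walks.

A closed walk in a forest crosses each edge equally often in both directions. So the two letters on an edge belong to the same closed walk. The part of that walk between them is again closed, so it contains both letters or neither letter of any other edge. The rest of the pattern is thus a non-crossing pairing on each closed walk, joining letters at equal positions of the chain.

*Step 3: counting pairings.* The recorded data determine each closed walk as a cyclic sequence of letters. It moves between levels $1$ and $L-1$, and it can turn at an intermediate level only at one of the at most $7h$ junctions. At each such turn, insert a detour that continues to the extreme level and returns, and pair the detour with itself in nested fashion. This adds at most $2\ell$ letters per junction.

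Number the middle positions $1,\dots,\ell$. The positions along a closed walk now spell $(1\cdots\ell\,\ell\cdots1)^r$ cyclically, for some $r$. Its original pairings inject into those of Property 2, so there are at most $\gamma^r$ of them. The values of $r$ sum to at most $t/2+7h$. Since $\gamma\le3L$, the lemma follows. ∎

For the other direction we count cancellations among *middle words*, which are the $k^\ell$ paths from level $1$ to level $L-1$. Put $\Lambda=\sqrt\gamma\,k^{\ell/2}$.

**Lemma 6** Let $M_r$ be the number of solutions in middle words of
$$w_1w_2^{-1}\cdots w_{2r-1}w_{2r}^{-1}=1.\tag{3}$$
If $\ell r^2\le k$, then $M_r\ge\Lambda^{2r}/(2L^2r^2)$. For every $r$, prescribing any $j$ of the words leaves at most $\Lambda^{2r-j}$ solutions.

**Proof:** A word is trivial in $F$ exactly when it has a non-crossing pairing of mutually inverse letters. In (3), the letters at any one position alternate in sign, so every pairing of Property 2 joins opposite signs. Choosing a generator for each pair gives $M_r\le\mathrm{FC}_r\,k^{\ell r}\le\Lambda^{2r}$.

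If the $r$ pairs at each position receive distinct generators, the word determines the pairing. There are at least $k^{\ell r}(1-\ell r^2/2k)$ such choices. Together with (1), this proves the lower bound.

Let $U_w$ be left translation by $w$ on $\ell^2(F)$, let $X=\sum_wU_w$ with the sum over middle words, and let $\delta$ be the unit vector at the identity. Then $M_r=\langle(XX^*)^r\delta,\delta\rangle$. Kesten's formula for the spectral radius of a symmetric random walk [23], applied to $XX^*$, states that $\|X\|=\lim M_r^{1/2r}$. So $\|X\|\le\Lambda$.

With $j$ words prescribed, the number of solutions is $\langle W\delta,\delta\rangle$, where $W$ is a product of $j$ unitaries and $2r-j$ factors $X$ or $X^*$. This is at most $\Lambda^{2r-j}$. ∎

**Lemma 7** Let each path be present independently with probability $\rho$, where $d=\rho k\Lambda$ tends to a limit in $(1,2)$. With probability tending to one, at least $k^{0.9}$ first edges have a common head in the folded graph, and at least $k^{0.9}$ last edges have a common tail.

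**Proof:** Let $r$ be least with $d^{2r}\ge k$. Then $r=O(\log k)$ and $d^{2r}\le4k$.

A *zigzag* consists of distinct first edges $a_0,\dots,a_r$, distinct last edges $c_1,\dots,c_r$, and a solution of (3). Its $2r$ paths, in order, are $a_{i-1}w_{2i-1}c_i$ and $a_iw_{2i}c_i$ for $i=1,\dots,r$. If all are present, a walk with label (3) joins the heads of $a_0$ and $a_r$. By Property 1(ii), these heads coincide. Let $Z$ count the present zigzags. By Lemma 6,
$$\mathbb EZ=(1-o(1))k^{2r+1}M_r\rho^{2r}\ge k^{2-o(1)}.$$

Condition on a zigzag $\zeta$ being present. Suppose that a zigzag $\zeta'$ shares $j$ paths with $\zeta$, forming $b\ge1$ maximal runs in $\zeta'$. Since the $a_i$ and the $c_i$ are distinct, each run is also consecutive in $\zeta$, in one of two directions. A run can therefore be specified in at most $16r^3$ ways.

The runs fix $j$ middle words and $j+b$ of the $2r+1$ first and last edges of $\zeta'$. By Lemma 6, the conditional expected number of present $\zeta'$ with given runs is at most
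$$k^{2r+1-j-b}(\Lambda\rho)^{2r-j}=k^{1-b}d^{2r-j}\le4k^{2-b}.$$
Summing over the runs gives $4k^2\sum_{b\ge1}(16r^3/k)^b=k^{1+o(1)}$. Zigzags with no common path are independent, so $\operatorname{Var}Z\le k^{1+o(1)}\mathbb EZ$. Thus $Z\ge\mathbb EZ/2$ with probability tending to one.

Next count the $\zeta'\ne\zeta$ that have the same pair $(a_0,a_r)$. The shared runs at the beginning and the end, possibly empty, are determined by their lengths. With $b\ge0$ further runs and $j$ shared paths in all, $j+b+2$ first and last edges are fixed. The conditional expected number is therefore at most
$$4r^2\sum_{b\ge0}(16r^3)^bk^{-1-b}d^{2r}=k^{o(1)}.$$

Let $Z_2$ count ordered pairs of present zigzags, equal or not, with the same $(a_0,a_r)$. By Markov's inequality, $Z_2\le k^{o(1)}\mathbb EZ$ with probability tending to one. By Cauchy–Schwarz, at least $Z^2/Z_2\ge k^{2-o(1)}$ different pairs $(a_0,a_r)$ occur. So some $a_0$ has $k^{1-o(1)}$ partners. Reversing the chain proves the statement for last edges. ∎

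**Theorem 3** Fix $\varepsilon\in(0,1)$, and let $k\to\infty$ with $3\le L=k^{o(1)}$. Let $S$ consist of $N$ independent uniform paths of $G_{k,L}$.

(a) If $N\le(1-\varepsilon)N_*$, then $\mathbb E|\operatorname{cl}(S)|=O_\varepsilon(L^{C'}k^{L/2})$, where $C'$ is an absolute constant.

(b) If $N\ge(1+\varepsilon)N_*$, then $S$ determines all $k^L$ paths with probability tending to one.

**Proof:** (a) Put $\theta=1-\varepsilon/2$ and $R=\lceil6L\ln k/\varepsilon\rceil=k^{o(1)}$. For large $k$ we have $N+1\le\theta N_*$ and $(2RL)^C\le k^{1/4}$. Take an independent uniform test path $p_0$.

Combine Lemma 5 with (2) and sum the geometric series in $x$. A fixed $T$ of size $2\le t\le2R$ is linked and has $y$ singleton classes with probability at most
$$2\,t!\,N_*^{-t}(tL)^{C(y+1)}k^{y/2}.\tag{4}$$

A set of type (II) has $y\le2L$. For large $k$, the sum of (4) over these $y$ is at most $t!\,N_*^{-t}k^{2L}$. There are at most $(N+1)^t/t!$ sets of size $t$. So a set of type (II) exists with probability at most
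$$k^{2L}\sum_{t>R}\theta^t\le(2/\varepsilon)k^{-L}.$$

A set of type (I) has $y=0$ and contains $0$, which leaves at most $N^{t-1}/(t-1)!$ choices. Such a set exists with probability at most
$$\frac2{N_*}\sum_{t\ge2}t(tL)^C\theta^{t-1}=O_\varepsilon(L^C/N_*).$$
Since $\mathbb E|\operatorname{cl}(S)|=k^L\Pr[p_0\in\operatorname{cl}(S)]$, Lemma 3 proves (a).

(b) With probability tending to one, the sample contains two independent subsamples whose sizes are Poisson with means $(1+\varepsilon/2)N_*$ and $\varepsilon N_*/4$. In the first, paths are present independently, with $\rho k\Lambda\to1+\varepsilon/2$. Lemma 7 gives a set $A$ of first edges with a common head $v$ and a set $A'$ of last edges with a common tail $v'$. Both have size at least $k^{0.9}$.

In the second subsample, the number of paths from $A$ to $A'$ is Poisson with mean $\mu\ge k^{\ell/2+0.8-o(1)}$, and their middle words are uniform. Split each middle word after $\lfloor\ell/2\rfloor$ letters, and regard it as an edge between its two halves. This gives a random bipartite multigraph whose sides have size at most $K=k^{(\ell+1)/2}$.

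This graph is connected with probability tending to one. To verify this, consider a cut, take the smaller part of each side, and let $j$ be their total size. For $j\ge1$ there are at most $4(2K)^j$ such cuts, and a uniform edge crosses each with probability at least $j/2K$. The only nontrivial cut with $j=0$ is crossed by every edge. The failure probability is thus at most
$$e^{-\mu}+4\sum_{j\ge1}\bigl(2Ke^{-\mu/2K}\bigr)^j=o(1),$$
because $\mu/K\ge k^{0.3-o(1)}$ and $\log K=k^{o(1)}$.

By connectivity, every middle word is an alternating product of these sampled middle words and their inverses. By Property 1(ii), every middle word therefore labels a path from $v$ to $v'$ in $\Gamma(S)$.

For each first edge $a$, the number of paths from $a$ to $A'$ in the second subsample is Poisson with mean at least $k^{0.4-o(1)}$. With probability tending to one, every $a$ has such a path. Reading its middle word backwards from $v'$ shows that $a$ has head $v$. In the same way, every last edge has tail $v'$. All paths are now readable, and Theorem 1 completes the proof. ∎

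The threshold is $\frac12k^{3/2}$ for $L=3$ and $\frac2{\sqrt{27}}k^2$ for $L=4$. It is $(1+o(1))\sqrt{k^L/(eL)}$ when $L$ also tends to infinity.

By Lemma 2, below the threshold no learner with $o(\sqrt{n/L})$ queries predicts a fresh composition of random permutations on $n$ states with probability bounded away from zero. Above the threshold, every composition can be evaluated exactly from the training maps and their inverses.

## 6 Conclusion

For scalar weights, the value of a basis path set lies in its linear independence. For invertible layers it lies in the way its paths overlap. The direct-path construction supplies this overlap with $m-H$ paths, while uniform sampling needs about $\sqrt{|P|}$ paths to produce it. In wide chains the change happens at the single point $N_*$.

The results have two limits. First, the lower bounds concern guarantees valid for all modules, and learners that see a small part of a large state space. They do not exclude using fewer paths when the modules come from a restricted class, or when the full tables of a fixed network are read. Second, the exact constant is proved only for $L=k^{o(1)}$. For $G_{2,L}$ a factor $2^{O(\sqrt L)}$ separates our bounds, and closing this gap remains open.

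## Appendix A

Table 1: Notations

| Notation | Description |
|---|---|
| $G$, $s$, $z$ | layer graph, input node, output node |
| $m$, $H$, $L$ | number of edges, number of hidden nodes, maximum path length |
| $P$, $S$, $N$ | all paths, training paths, sample size |
| $G_{k,L}$ | chain of $L$ stages with $k$ modules each |
| $F$ | free group on the edges of $G$ |
| $\operatorname{cl}(S)$, $\Gamma(S)$ | swap closure, folded graph |
| $\nu$, $\sigma$ | path distribution and its $\ell^2$ norm |
| $\ell$, $\gamma$ | $L-2$ and $(\ell+1)^{\ell+1}/\ell^\ell$ |
| $N_*$, $\Lambda$ | $k^{L/2}/\sqrt\gamma$ and $\sqrt\gamma\,k^{\ell/2}$ |
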